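# Signed, Audited, and Still Leaking: The Price of Certifying Privacy against Data Forging

Claude

*Autonomous unpublished manuscript*

## Abstract

Cryptographic model certification lets a provider prove properties of a confidential model to an auditor. Luck et al. recently showed that forged training data can void such certificates. They repaired accuracy and fairness certificates with a small, fresh audit sample and left privacy open. We ask what fresh audit samples can do for privacy, measured by the number of bits a forging provider can send through the certified model.

Consider a class of VC dimension $d$, learned to excess error $\alpha$ and audited with $n$ samples. Unless $n=\Omega(d/\alpha^2)$, the order needed for the auditor to train the model alone, every protocol leaks $\Omega(\min\{d,\ d^{3/2}/(n\alpha^2)\})$ bits. If all records are signed and only an $\eta$ fraction may be missing, the minimum gains a third term, $\eta d/\alpha$. We give a protocol that matches all three terms for decision trees of fixed shape. For Gaussian mean estimation we determine the least leakage with its leading constant. For arbitrary tasks, we show that leak-free certification saves at most a quadratic factor in samples over learning, and that this saving is attained.

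## 1 Introduction

In cryptographic model certification (CMC), a provider commits to a model and proves in zero knowledge that it has some property. Luck et al. [1] showed that a valid proof can accompany a bad model, because the provider chooses the training data. Their remedy is to *commit, sample, and prove*: once the model is fixed, $O(1/\alpha^2)$ fresh samples certify its error to within $\alpha$.

Privacy is the case their remedy does not cover. They break certified differentially private (DP) training [2] by duplicating records. They suggest that contributors sign their records, and leave the security of this measure open. They regard privacy as a property for which there is no audit dataset.

Yet audit data could plausibly help. A model determined by the population reveals nothing further about any record, and fresh samples are evidence about the population. An auditor might use them to pin the model down so tightly that the provider has no room to hide anything. This suggests the question we study:

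> *How many bits can a data-forging provider hide in a certified model, if the auditor holds $n$ fresh samples and may run any protocol?*

Table 1 gives the answer for classification. Each doubling of the audit sample halves the leakage, but about $\sqrt d$ bits remain until the auditor has nearly enough data to do without the provider.

**Table 1.** Least possible leakage at VC dimension $d$ and excess error $\alpha$. The lower bounds hold for every class. The nonzero upper bounds hold for $d$-leaf trees of fixed shape.

| Audit samples $n$ | Unsigned records | Signed records, dropout rate $\eta\gtrsim\alpha/d$ |
|---|---|---|
| $n\le\sqrt d/\alpha^2$ | $\Theta(d)$ | $\Theta(\min\{d,\eta d/\alpha\})$ |
| $\sqrt d/\alpha^2\le n\le cd/\alpha^2$ | $\Theta(d^{3/2}/(n\alpha^2))$ | $\Theta(\min\{d^{3/2}/(n\alpha^2),\eta d/\alpha\})$ |
| $n\ge Cd/\alpha^2$ | $0$ | $0$ |

We make four contributions.

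**(i)** We give an efficient attack on every certification protocol (Theorem 1). It neither duplicates nor alters a record. The provider omits some signed records and then follows the protocol.

**(ii)** We give a commit-sample-prove protocol with matching leakage (Theorem 2).

**(iii)** We find the exact asymptotic leakage for Gaussian means as $n$ approaches the cost of learning (Theorem 3).

**(iv)** We show that the largest gap between leak-free certification and learning, over all finite tasks, is quadratic (Theorem 4).

It is known that malicious trainers can hide data in models [3], and that their influence can be removed under structural assumptions on the population [4]. To our knowledge, ours are the first tight leakage bounds that hold against all protocols. Appendix A discusses related work and the origins of our techniques.

## 2 Threat Model: Certified Release

Suppose a hospital's contractor trains a model, obtains a privacy certificate, and opens the model to public queries. The contractor's data pipeline may have been subverted to pass patient information to an outside *receiver*. The certificate should limit what the model can carry.

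**Tasks.** A task specifies a family of distributions and, for each distribution $D$ in it, a set $G(D)$ of *acceptable* models. In *classification*, $D$ is any distribution on $\mathcal X\times\{\pm1\}$. A classifier is acceptable if its error is within $\alpha$ of the best error in a class $\mathcal H$.

**Protocols.** The provider holds $m$ records drawn from $D$. The auditor is honest and holds an independent sample $A\sim D^n$. They interact and end with either a certified model $h$ or a rejection. They may use any setup or trusted party, and the protocol may retrain or perturb the model. We place no limit on $m$. There are two settings.

- *Unsigned.* The provider can submit any records.
- *Signed, with dropout rate $\eta\in(0,1/4]$.* Each of $m$ contributors on a public roster signs one record. Each record independently fails to arrive with some probability $\eta'\le\eta$, and a failure leaves no evidence. A dishonest provider holds all $m$ signed records.

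In formulas, $\eta=1$ stands for the unsigned setting.

**Definition 1 (Completeness).** A protocol is complete if the honest provider obtains a certified $h\in G(D)$ with probability at least $1-\beta$, for every $D$ and every allowed $\eta'$.

**Definition 2 (Leakage).** A protocol *carries $M$ messages* if there are a distribution $D$ in the family, $M$ provider strategies, and disjoint sets of models $E_1,\dots,E_M$ such that
$$\frac1M\sum_{j=1}^M\Pr[\text{strategy } j \text{ obtains a certified } h\in E_j]\ \ge\ \gamma .$$
Its leakage $L$ is the supremum of $\log_2M$.

Except in Theorem 3, we fix $\beta=1/20$ and $\gamma=2/3$. The receiver sees only the model, since no certificate can constrain a provider with another channel. The provider and receiver may both know $D$, as differential privacy allows arbitrary side information.

## 3 Background

A randomized map is $(\varepsilon,\delta)$-DP if replacing one record changes the probability of any event from $p$ to at most $e^\varepsilon p+\delta$.

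We state our protocols with ideal signatures and an ideal commit-and-prove functionality [5]. The latter lets the provider deposit a value and later prove statements about it. Our lower bounds use no cryptographic assumption.

We use four standard facts.

**Fact 1 (Cauchy–Schwarz).** If $\mathbb E_Q[(dP/dQ)^2]\le V$, then $P(E)\le\sqrt{V\,Q(E)}$ for every event $E$, and $\mathrm{TV}(P,Q)\le\frac12\sqrt{V-1}$.

**Fact 2 (Hoeffding [6, Theorem 4]).** Let $J$ be a uniform $k$-subset of an $r$-set, and let $F$ be a fixed subset. Then $\mathbb E\,e^{s|J\cap F|}\le\exp\big(\frac{k|F|}{r}(e^s-1)\big)$.

**Fact 3 (Justesen [7]).** There are constants $\rho>0$ and $\zeta\in(0,1/4]$ with the following property. For all large $k$, some binary code of length $k$ with at least $2^{\rho k}$ codewords corrects $2\zeta k$ errors, with polynomial-time encoding and decoding.

**Fact 4 (see [8]).** Learning a class of VC dimension $d$ to excess error $\alpha$ with constant confidence takes $\Theta(d/\alpha^2)$ samples.

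## 4 Attacking Privacy Certification

Throughout, let
$$\Lambda=\min\Big\{d,\ \frac{d^{3/2}}{n\alpha^2},\ \frac{\eta d}{\alpha}\Big\}.$$

The contractor's plan is to imitate an honest provider from a slightly different population, chosen according to the message.

Let $r=\lfloor d/2\rfloor$, and let $x_1,\dots,x_{2r}$ be shattered by $\mathcal H$. We use a bias $a=\Theta(\alpha)$, a code length $k=\Theta(\Lambda)$, and $q=k/r$. For $v\in[-1,1]^{2r}$, define
$$D_v(x_i,+1)\propto1+av_i,\qquad D_v(x_i,-1)\propto1 .$$
The true population is $D_u$, where $u_i=-1$ on a set $U$ of size $r-k$ and $u_i=1$ elsewhere.

**Algorithm 1: Data Forging by Omission**

*Shared key:* $2k$ distinct indices $j_{l,b}\notin U$, for $l\in[k]$ and $b\in\{0,1\}$.

*Provider:*
1. Encode the message as a codeword $w\in\{0,1\}^k$. Set $J=\{j_{l,w_l}:l\in[k]\}$ and $B=U\cup J$.
2. Set $v_i=-(1-2q)$ on $B$ and $v_i=1$ elsewhere.
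3. Keep each signed record $z$ independently with probability $(1-\eta)D_v(z)/D_u(z)$. In the unsigned setting, draw the records directly from $D_v$.
4. Follow the protocol honestly on the resulting records.

*Receiver:* Set $\hat w_l=1$ if $h(x_{j_{l,1}})=-1$ and $\hat w_l=0$ otherwise. Decode $\hat w$.

**Theorem 1.** *There is a constant $c>0$ such that the following holds. Let $\mathcal H$ have VC dimension at least $d$, and suppose $\alpha\le c$, $1\le n\le cd/\alpha^2$ and $\Lambda\ge1/c$. For every complete protocol there are a set $U$ and a key with which Algorithm 1 sends one of $M\ge2^{c\Lambda}$ messages with average success probability at least $0.9$. In particular, $L\ge c\Lambda$.*

*Proof sketch.* The factor $1-2q$ makes $D_v$ the average of all the true populations that could have led to $B$. The audit sample therefore differs from an honest one only at second order, and completeness forces the protocol to release a model that is good for $D_v$. The protocol may spend its error budget on erasing the message. However, it cannot locate $J$ inside $B$, so it damages only a small fraction of the codeword. See Appendix B. ∎

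**Corollary 1.** *Under the same conditions, for some provider the map from collected records to certified model is not $(\varepsilon,\delta)$-DP for any $\varepsilon\le\ln(M/10)=\Omega(\Lambda)$ and $\delta<0.7$.*

*Proof.* Let $y$ be the first contributor's label, so $\Pr[y=1]\ge1/2$ under $D_u$. Provider $j$ sends message $j$ if $y=1$ and is honest otherwise. The average over $j$ of $\Pr[h\in E_j\mid y=1]$ is at least $0.8$. The average of $\Pr[h\in E_j\mid y=-1]$ is at most $1/M$. Hence for some $j$,
$$\Pr[h\in E_j\mid y=1]-e^\varepsilon\Pr[h\in E_j\mid y=-1]\ge0.7 .$$
The two conditional datasets can be coupled to differ in one record, so DP fails. ∎

With unsigned records and $n\le cd/\alpha^2$, we have $\Lambda\ge\sqrt d$. Certifying any $\varepsilon=o(\sqrt d)$ therefore costs as many audit samples as learning, up to a constant factor.

## 5 Certification with Bounded Leakage

### 5.1 A Matching Protocol for Decision Trees

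Fix a public tree with $d$ leaves, and let $\mathcal H_d=\{\pm1\}^d$ be its labelings. A record is a pair $z=(i,y)$ of a leaf and a label. For a distribution $P$ on records, define
$$w_i(P)=P(i,1)+P(i,-1)+\tfrac1d,\qquad \theta_i(P)=\frac{P(i,1)-P(i,-1)}{w_i(P)} .$$
Let $\tau=\alpha/100$, and let $Q_\theta(h)\propto\exp(\langle h,\theta\rangle/\tau)$ on $\mathcal H_d$. Put $n'=\lfloor n/2\rfloor$ and $\nu=\sqrt d/n'$.

1. **Commit.** The provider commits to its records, whose empirical distribution is $P$. In the signed setting it proves that they are signed by at least $(1-2\eta)m$ distinct contributors.
2. **Sample.** The auditor sends fresh coins and two disjoint batches of $n'$ samples, with empirical distributions $A_1$ and $A_2$.
3. **Prove.** If $\nu\le1/100$, the provider proves that
$$Z=\sum_{i,y}\frac{(A_1(i,y)-P(i,y))\,(A_2(i,y)-P(i,y))}{w_i(P)}\le50\nu .$$
In all cases it proves that $h$ was drawn from $Q_{\theta(P)}$ using the auditor's coins.

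Compared with the template of [1], the audit tests the provider's *data*, and the model is drawn afterwards.

**Theorem 2.** *There is a constant $C$ such that, for $\alpha\in(0,1)$ and $m\ge C(n\sqrt d+d/\alpha^2+1/\eta)$, this protocol is complete for $\mathcal H_d$ and has $L=O(1+\Lambda)$. If $n\ge Cd/\alpha^2$, every class of VC dimension $d$ has a complete protocol with $L=0$.*

*Proof sketch.* The test confines $\theta(P)$ to squared distance $O(d^{3/2}/n)$ from $\theta(D)$. Signatures confine it to $\ell_1$ distance $O(\eta d)$ from its value on the full dataset. Either way, the law of $h$ is close in Rényi divergence to a law the provider cannot influence. See Appendix C. ∎

### 5.2 Exact Leakage for Mean Estimation

Table 1 leaves a constant-factor window in which the leakage falls from $\sqrt d$ to zero. For Gaussian means we can describe this fall exactly.

The task has $D=N(\mu,I_d)$, and $h\in\mathbb R^d$ is acceptable if $\|h-\mu\|\le\alpha$. Learning alone takes about $d/\alpha^2$ samples. Let $\Phi$ be the standard normal distribution function.

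**Theorem 3.** *Fix $\lambda,\beta,\gamma\in(0,1)$ with $\gamma<1-\beta$, and put $z=\Phi^{-1}(1-\beta)-\Phi^{-1}(\gamma)$. Let $d\to\infty$ with $n\alpha^2/d\to\lambda^2$. The infimum $L^*$ of the leakage over complete unsigned protocols satisfies*
$$L^*\ln2=(1+o(1))\;z\,\sqrt{d/2}\,\Big(\frac1\lambda-1\Big)^2 .$$

*Proof sketch.* The optimal attack shifts all records by a random codeword and decodes by correlation. The optimal protocol tests the provider's mean, then moves it a fraction $\lambda$ of the way toward the audit mean. It adds no noise beyond the auditor's own sampling error. See Appendix D. ∎

For example, take $d=10^6$, our default $\beta$ and $\gamma$, and an auditor with a quarter of the data needed to learn alone. The leading term is about 1,200 bits.

### 5.3 Arbitrary Tasks

Some structured tasks admit cheaper leak-free certification, but the saving is limited. Here records and models range over finite sets, and records are unsigned. Completeness is required only on a family $\mathcal D_0$. Leakage is measured over all distributions, so that privacy does not rest on a modeling assumption.

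**Theorem 4.**

*(a) Suppose a task has a complete protocol with $n$ audit samples and leakage $L$. Then some learner with $O(n^2)$ samples from any $D\in\mathcal D_0$, and no provider, outputs $O(2^L)$ models that include an acceptable one with probability at least $0.95$.*

*(b) For every $k\ge1$ and every large enough finite field $\mathbb F$, some task has a complete protocol with $n=O(\sqrt k)$ and $L=0$. For this task, any learner that uses $k$ samples and outputs $\ell$ models has worst-case success probability at most $\ell/|\mathbb F|$.*

*Proof sketch.* An auditor with $n$ samples can barely tell $D$ from an empirical distribution of $10n^2$ samples. Low leakage on that empirical distribution yields a short list that serves every population the provider could imitate, including $D$. For (b), the task is polynomial interpolation, and a collision test shows that only one polynomial is likely to pass. See Appendix E. ∎

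## 6 Case Studies

**Certified DP training.** Confidential-DPproof [2] proves that DP-SGD was run on committed data. The duplication attack of [1] might suggest adding deduplication, two-sample tests, or fine-tuning on audit data. Theorem 1 covers all such additions, provided the resulting protocol reaches excess error $\alpha$ on the distributions $D_v$. The guarantee of [2] remains true of the committed records. It does not extend to the collection from which they were chosen.

**Signed records.** Signatures stop duplication, as observed in [1], but they permit omission. For $n\le cd/\alpha^2$, tolerating a dropout rate of just $\alpha/\sqrt d$ leaves a channel of $\Omega(\sqrt d)$ bits. Constant leakage requires $\eta=O(\alpha/d)$. In practice, then, contributors need a way to verify that their records were *included*, such as a public log of commitments.

## 7 Conclusion and Future Work

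Fresh audit samples reduce what a forging provider can leak, at the rate $d^{3/2}/(n\alpha^2)$. For agnostic classification they cannot bring it down to the level differential privacy promises, short of learning the model outright. Such a guarantee requires near-complete control over which records enter training.

Our results have limits. The attack of Theorem 1 uses a worst-case population known to the attacker, and we have not evaluated it on real data. The matching protocol is for trees of fixed shape, and other classes may leak more. The learner in Theorem 4 is not efficient. Finding the least leakage for linear classifiers and neural networks is a natural next step.

## References

[1] C. Luck, O. Franzese-McLaughlin, E. Masserova, A. Takahashi, A. Polychroniadou, N. Papernot. Certified in theory, broken in practice: Assumption gaps in cryptographic model certification. arXiv:2607.21839, 2026.

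[2] A. S. Shamsabadi et al. Confidential-DPproof: Confidential proof of differentially private training. ICLR 2024.

[3] C. Song, T. Ristenpart, V. Shmatikov. Machine learning models that remember too much. CCS 2017.

[4] S. Goldwasser, J. Shafer, N. Vafa, V. Vaikuntanathan. Oblivious defense in ML models: Backdoor removal without detection. arXiv:2411.03279.

[5] R. Canetti, Y. Lindell, R. Ostrovsky, A. Sahai. Universally composable two-party and multi-party secure computation. STOC 2002.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

[7] J. Justesen. A class of constructive asymptotically good algebraic codes. IEEE Trans. Inf. Theory, 1972.

[8] M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations.* 1999.

[9] Z. R. Bell et al. Efficient public verification of private ML via regularization. arXiv:2512.04008.

[10] E. Debenedetti et al. Privacy side channels in machine learning systems. USENIX Security 2024.

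[11] Q. Li, C.-L. Wang, Y. Cao, D. Wang. CoLA: A choice leakage attack framework to expose privacy risks in subset training. arXiv:2604.12342.

[12] P. Christiano, J. Hilton, V. Lecomte, M. Xu. Backdoor defense, learnability and obfuscation. arXiv:2409.03077.

[13] S. Goldwasser, O. Grossman, D. Holden. Pseudo-deterministic proofs. ITCS 2018.

[14] S. Goldwasser, G. Rothblum, J. Shafer, A. Yehudayoff. Interactive proofs for verifying machine learning. ITCS 2021.

[15] S. Mutreja, J. Shafer. PAC verification of statistical algorithms. COLT 2023.

[16] T. Cody. ZK-PAC auditing: Learning-theoretic guarantees for zero-knowledge model evaluation. arXiv:2612.47658.

[17] N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. NeurIPS 2019.

[18] G. Simmons. The prisoners' problem and the subliminal channel. CRYPTO 1983.

[19] N. Hopper, J. Langford, L. von Ahn. Provably secure steganography. CRYPTO 2002.

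[20] B. Bash, D. Goeckel, D. Towsley. Limits of reliable communication with low probability of detection on AWGN channels. IEEE JSAC, 2013.

[21] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Trans. Inf. Theory, 2008.

[22] J. Acharya, C. Daskalakis, G. Kamath. Optimal testing for properties of distributions. NeurIPS 2015.

[23] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[24] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.

## A Related Work

**Malicious training.** Song et al. [3] encode training data in models, and Bell et al. [9] use a backdoor to show that black-box audits cannot verify DP. Filtering and subset selection are known to leak information [10, 11]. These attacks, like those of [1], concern particular pipelines or kinds of audit. Our auditor may inspect all submitted data and dictate the training algorithm.

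**Removing a trainer's influence.** The closest work is by Goldwasser et al. [4]. They make the released model nearly independent of an untrusted predictor, under assumptions such as Fourier-heavy labels. They also observe that distribution-free mitigation cannot in general be faster than learning. Our lower bounds concern samples, allow arbitrary interaction with the provider, and quantify the influence that remains. Christiano et al. [12] relate runtime backdoor detection to VC dimension in the realizable setting. The case $L=0$ is a statistical analogue of pseudo-deterministic proofs [13].

**Verification and public data.** PAC verification [14] certifies that a model is nearly optimal. It needs $\Omega(\sqrt d/\alpha^2)$ samples, and the dependence on $d$ is attained for some classes [15]. Cody [16] characterizes when zero-knowledge accuracy audits generalize. Neither line of work limits which good model the provider picks. When the provider is honest, $\tilde O(d/\alpha)$ public samples suffice for private learning [17]. Corollary 1 shows that forging raises this to $\Theta(d/\alpha^2)$.

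**Techniques.** Definition 2 describes a subliminal channel [18], and rejection sampling is a standard way to build one [19]. The $\sqrt d$ floor is related to the square-root law of covert communication [20], although our auditor can also rewrite the signal. We use the mixture method from distribution testing [21], a $\chi^2$-type test as in [22], and the exponential mechanism [23]. The correlation decoder follows tracing attacks [24].

## B Proof of Theorem 1

**Parameters.** With $\zeta$ from Fact 3, set
$$\omega=\frac{\zeta}{20},\quad a=\frac{5\alpha}{\omega},\quad t=\frac{2na^2}{r},\quad k=\Big\lfloor\min\Big\{\omega r,\ \frac{\sqrt r}{20t},\ \frac{\eta r}{4a}\Big\}\Big\rfloor .$$
For small enough $c$, we have $a\le1/2$, $t\le\zeta$ and $k=\Theta(\Lambda)$, and $k$ exceeds any required constant. Also $q\le\omega\le1/80$.

Since $\sum_iu_i=\sum_iv_i=2k$, the distributions $D_u$ and $D_v$ share the normalizer $T=4r+2ak$. They differ only at the records $(x_i,+1)$ with $i\in B$, where
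$$u_i-v_i=2(\mathbf 1_J(i)-q).\tag{1}$$

**The submitted records look honest.** Pointwise, $D_v/D_u\le1+2aq/(1-a)\le1+\eta$, so the retention probabilities are at most one. Each contributor's record is independently absent with probability $\eta$ and is otherwise distributed as $D_v$. This is exactly the input of an honest provider under $D_v$.

**Two experiments.** Fix the message, and choose $U$ and the key uniformly. Let $\bar J=\{j_{l,1-w_l}:l\in[k]\}$. Given $B$, the set $J$ is a uniform $k$-subset of $B$. Given $(B,J)$, the set $\bar J$ is a uniform $k$-subset of the complement of $B$, independent of the execution.

In the *real* experiment, $A\sim D_u^n$. In the *ideal* experiment, $A\sim D_v^n$ and all else is the same. The ideal execution is honest, and it is independent of $J$ given $B$.

Let $\mathsf{Good}$ be the event that a model $h\in G(D_v)$ is certified, and let $N=\{i:h(x_i)=-1\}$. The points are shattered, so each index in $N\triangle B$ adds at least $a(1-2q)/T$ to the excess error. On $\mathsf{Good}$, therefore,
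$$|N\triangle B|\le\frac{\alpha T}{a(1-2q)}\le\frac{5\alpha r}{a}=\omega r.\tag{2}$$
Fact 2 with $s=3$ and Markov's inequality give, for a uniform $k$-subset $K$ of an $r$-set and $|F|\le\omega r$,
$$\Pr[|K\cap F|\ge\zeta k]\le e^{20\omega k-3\zeta k}=e^{-2\zeta k}.\tag{3}$$

**Step 1: the audit passes.** Fix $B$. Let $J,J'$ be $k$-subsets of $B$, with corresponding vectors $u,u'$. By (1),
$$\sum_z\frac{D_u(z)D_{u'}(z)}{D_v(z)}=1+\kappa\,(|J\cap J'|-qk),\qquad \kappa=\frac{4a^2}{T(1-a+2aq)}\le\frac tn.\tag{4}$$
Take $J$ and $J'$ independent and uniform. The likelihood ratio of $\mathbb E_J D_u^n$ to $D_v^n$ has second moment
$$\mathbb E\big(1+\kappa(|J\cap J'|-qk)\big)^n\le \exp\big(qk(e^{n\kappa}-1-n\kappa)\big)\le e^{k^2t^2/r}\le e^{1/400}.$$
Here we used $1+x\le e^x$, Fact 2, and $e^x-1-x\le x^2$ on $[0,1]$.

By Fact 1, the real and ideal laws of $(B,A)$ are within total variation distance $0.026$. The conditional law of the outcome given $(B,A)$ is the same in both experiments. Completeness then gives $\Pr_{\rm real}[\mathsf{Good}]\ge0.924$.

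**Step 2: most of $J$ survives.** Let $\mathsf{Miss}$ be the event that $\mathsf{Good}$ holds and $|J\setminus N|\ge\zeta k$. By (2) and (3), its ideal probability is at most $e^{-2\zeta k}$.

Now compare the laws of the whole tuple $(B,J,A,h)$. By (4) with $J'=J$, their likelihood ratio has second moment at most $(1+\kappa k)^n\le e^{\zeta k}$. Fact 1 gives $\Pr_{\rm real}[\mathsf{Miss}]\le e^{-\zeta k/2}$.

**Step 3: decoding.** By (2), (3) and the independence of $\bar J$,
$$\Pr_{\rm real}[\mathsf{Good}\text{ and }|\bar J\cap N|\ge\zeta k]\le e^{-2\zeta k}.$$
The word $\hat w$ has at most $|J\setminus N|+|\bar J\cap N|$ errors. Decoding therefore succeeds with probability at least $0.924-e^{-\zeta k/2}-e^{-2\zeta k}\ge0.9$.

This holds for every message. Some fixed $U$ and key thus achieve average success $0.9$ over the $M\ge2^{\rho k}$ messages. ∎

## C Proof of Theorem 2

If $n\ge Cd/\alpha^2$, the auditor learns alone by Fact 4. The output is independent of the provider, so $L=0$.

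For the main claim, define
$$X=\sum_{i,y}\frac{(D(i,y)-P(i,y))^2}{w_i(P)} .$$

**Lemma 1.** *For any distributions $P$ and $D$,*
$$\|\theta(P)-\theta(D)\|_2^2\le4dX,\qquad \|\theta(P)-\theta(D)\|_1\le2d\,\|P-D\|_1 .$$

*Proof.* Put $e_\pm=P(i,\pm1)-D(i,\pm1)$. Then
$$\theta_i(P)-\theta_i(D)=\frac{(1-\theta_i(D))e_+-(1+\theta_i(D))e_-}{w_i(P)} .$$
This is at most $2\max(|e_+|,|e_-|)/w_i(P)$ in absolute value. Now use $w_i(P)\ge1/d$ and sum over $i$. ∎

**Lemma 2.** *Let $\nu\le1/100$ and fix $P$. If $X\le\nu$, the test fails with probability at most $0.004$. If $X\ge100\nu$, it passes with probability at most $1/6$.*

*Proof.* Map a record $z$ to the vector with coordinates $(\mathbf 1[z=(i,y)]-P(i,y))/\sqrt{w_i(P)}$. Let $\mu$ and $\Sigma$ be its mean and covariance under $D$. The statistic $Z$ is the inner product of two independent batch averages, so
$$\mathbb EZ=\|\mu\|^2=X,\qquad \operatorname{Var}Z=\frac{2\mu^\top\Sigma\mu}{n'}+\frac{\operatorname{tr}\Sigma^2}{n'^2}.$$
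We have $0\preceq\Sigma\preceq\operatorname{diag}(D(i,y)/w_i(P))$. Using $D^2\le2P^2+2(D-P)^2$ gives $\operatorname{tr}\Sigma^2\le2d(1+X)$. Hence
$$\operatorname{Var}Z\le2XF+F^2,\qquad F=\nu\sqrt{2(1+X)} .$$
If $X\le\nu$, then $F\le2\nu$ and the variance is at most $8\nu^2$. If $X\ge100\nu$, then $F\le2\nu\max(1,X)\le X/50$ and the variance is at most $0.0404X^2$. Apply Chebyshev's inequality with deviations $49\nu$ and $X/2$, respectively. ∎

**Lemma 3.** *$Q_{\theta'}(E)\le\sqrt{e^RQ_\theta(E)}$ for every $E$, where $R=\min\{\|\theta'-\theta\|_2^2/\tau^2,\ 2\|\theta'-\theta\|_1/\tau\}$.*

*Proof.* Let $g=\ln\cosh$, $x_i=\theta'_i/\tau$ and $b_i=(\theta'_i-\theta_i)/\tau$. Then
$$\ln\sum_h\frac{Q_{\theta'}(h)^2}{Q_\theta(h)}=\sum_i\big(g(x_i+b_i)+g(x_i-b_i)-2g(x_i)\big).$$
This is at most $R$, since $g''\le1$ and $|g'|\le1$. Apply Fact 1. ∎

**Completeness.** In the signed setting, more than $2\eta m$ records are missing with probability at most $1/(\eta m)$, by Chebyshev's inequality. Otherwise $P$ is based on at least $m/2$ samples. Then $\mathbb EX\le2d/m$ and $\mathbb E\|P-D\|_1\le2\sqrt{d/m}$. By Lemma 2, the test, if it is run, fails with probability at most $2d/(m\nu)+0.004$.

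The expected excess error of $h$ under $P$ is
$$\sum_i\frac{w_i|\theta_i|}{1+e^{2|\theta_i|/\tau}}\le\frac\tau2\sum_iw_i=\tau .$$
Under $D$ it is larger by at most $\|P-D\|_1$. By Markov's inequality, it exceeds $\alpha$ with probability at most $0.01+2\sqrt{d/m}/\alpha$. For large $C$, these failure probabilities sum to less than $1/20$.

**Leakage.** Suppose the protocol carries $M$ messages. The provider fixes $P$ before the audit sample and coins are drawn. Aborting later can only lower its success probability. For any distribution $Q$ and any $R$, disjointness and concavity give
$$\frac1M\sum_j\sqrt{e^RQ(E_j)}\le\sqrt{e^R/M}.\tag{5}$$
We bound $M$ in three ways.

*Counting.* At most $2^d$ of the sets $E_j$ are nonempty, so $M\le\frac32\cdot2^d$. If the test is skipped, then $n=O(\sqrt d)$, and this also gives $\ln M=O(d^{3/2}/(n\alpha^2))$.

*Audit.* Suppose the test is run, and let $R=400d\nu/\tau^2$. A commitment with $X\ge100\nu$ passes with probability at most $1/6$. By Lemmas 1 and 3, any other commitment yields $h\in E_j$ with probability at most $\sqrt{e^RQ_{\theta(D)}(E_j)}$. So (5) gives $2/3\le1/6+\sqrt{e^R/M}$, and $\ln M=O(1+d^{3/2}/(n\alpha^2))$.

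*Signatures.* Condition on the full signed dataset, with empirical distribution $P_0$. Every admissible $P$ has $\|P-P_0\|_1\le4\eta$. Lemmas 1 and 3 apply with reference law $Q_{\theta(P_0)}$ and $R=16d\eta/\tau$. So (5) gives $\ln M=O(1+\eta d/\alpha)$. ∎

## D Proof of Theorem 3

Scale all vectors by $\sqrt n$. The audit mean is then $Y\sim N(\mu,I)$, and the accuracy radius is $(\lambda+o(1))\sqrt d$. The residuals of the audit sample are independent of $Y$ and have a law free of $\mu$, so we treat them as coins. Let $\xi>0$ be a small constant.

### D.1 Lower Bound

Fix $z'\in(0,z)$ and put $s=z'\sqrt{2/d}$. Draw $\mu\sim N(0,d^2I)$ and independent codewords $\Delta_1,\dots,\Delta_M\sim N(0,sI)$. Strategy $j$ adds $\Delta=\Delta_j$ to every record and then acts honestly. Its records have mean $p=\mu+\Delta$.

The law of $(p,\Delta)$ is within total variation distance $O(\sqrt{sd}/d)=o(1)$ of the law in which $p\sim N(0,d^2I)$ is independent of $\Delta$. We work under the latter, with $\mu=p-\Delta$. Then $W=Y-p\sim N(0,(1+s)I)$ is independent of $p$, and the outcome is a randomized function of $(p,W)$.

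*The audit passes.* Let $\mathsf{Good}$ be the event that a model within the accuracy radius of $p$ is certified. If $W$ were $N(0,I)$, completeness would give $\mathsf{Good}$ probability at least $1-\beta$ for every $p$.

By the Neyman–Pearson lemma, its actual probability is at least $\Pr[(1+s)\chi^2_d\le q_\beta]$, where $q_\beta$ is the $(1-\beta)$-quantile of $\chi^2_d$. Since $sd=z'\sqrt{2d}$, the central limit theorem shows that this tends to
$$\Phi(\Phi^{-1}(1-\beta)-z')>\gamma .$$

*The codeword survives.* Gaussian conditioning gives
$$\Delta=-\frac{s}{1+s}W+\sqrt{\frac s{1+s}}\,G,$$
where $G\sim N(0,I)$ is independent of $(p,W,h)$.

Note that $sd\to\infty$, and that $\|W\|^2/d\to1$ and $\|\Delta\|^2/(sd)\to1$ in probability. On $\mathsf{Good}$, the $W$ term contributes at least $-(\lambda+o_P(1))sd$ to $\langle h-p,\Delta\rangle$, by Cauchy–Schwarz. The $G$ term contributes $O_P(\sqrt{sd})$. Since $h-\mu=(h-p)+\Delta$, outside an event of probability $o(1)$, $\mathsf{Good}$ implies
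$$\langle h-\mu,\Delta\rangle\ge(1-\lambda-\xi)sd,\qquad\|h-\mu\|\le(\lambda+\xi)\sqrt d .$$

*Decoding.* The receiver outputs the index $i$ with $\langle h-\mu,\Delta_i\rangle\ge(1-\lambda-\xi)sd$, if it is unique. Each other codeword is independent of $h-\mu$. Given the norm bound, it meets this threshold with probability at most $e^{-K}$, where
$$K=\frac{(1-\lambda-\xi)^2}{(\lambda+\xi)^2}\,z'\sqrt{d/2}.$$
With $M=\lfloor e^{(1-\xi)K}\rfloor$, the success probability exceeds $\gamma$ for large $d$. Fix $\mu$ and the codewords by averaging. Finally let $\xi\to0$ and $z'\to z$.

### D.2 Upper Bound

Fix $\lambda'\in(0,\lambda)$, $b>\Phi^{-1}(1-\beta)$ and $z''>b-\Phi^{-1}(\gamma)$. The provider commits to a vector $p$, and the auditor then sends $Y$. The provider proves that $\|Y-p\|^2\le d+b\sqrt{2d}$. The certified model is
$$h=p+\lambda'(Y-p).$$

*Completeness.* An honest provider with $m\ge nd^2$ commits to its sample mean, so $\|p-\mu\|\to0$ in probability. It passes with probability tending to $\Phi(b)>1-\beta$, and $\|h-\mu\|=(\lambda'+o_P(1))\sqrt d$.

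*Leakage.* Condition on $p$. If $\|p-\mu\|^2\ge z''\sqrt{2d}$, the test passes with probability at most $\Phi(b-z'')+o(1)$. This follows from the central limit theorem at equality, and from the monotonicity of the noncentral $\chi^2$ law beyond it.

Otherwise, compare the law of $h$ with $Q=N(\mu,\lambda'^2I)$. The log-likelihood ratio at $h$ is distributed as $N(K,2K)$, where
$$K=\frac{(1-\lambda')^2\|p-\mu\|^2}{2\lambda'^2}\le K^*:=z''\sqrt{d/2}\,(1/\lambda'-1)^2 .$$
By Chebyshev's inequality, it exceeds $(1+\xi)K^*$ with probability $o(1)$, uniformly in $p$.

In both cases, a model in $E_j$ is certified with probability at most $e^{(1+\xi)K^*}Q(E_j)+\Phi(b-z'')+o(1)$. Averaging over $j$ gives
$$\gamma\le e^{(1+\xi)K^*}/M+\Phi(b-z'')+o(1).$$
Since $\Phi(b-z'')<\gamma$, we get $\ln M\le(1+\xi)K^*+O(1)$. Let $\xi\to0$, $\lambda'\to\lambda$, $b\to\Phi^{-1}(1-\beta)$ and $z''\to z$. ∎

## E Proof of Theorem 4

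**Part (a).** Let $\hat D$ be the empirical distribution of $10n^2$ samples from $D$. For $D'\in\mathcal D_0$, consider running the honest provider on records from $D'$ against an auditor who samples from $\hat D$. Call $D'$ *plausible* if this certifies a model in $G(D')$ with probability at least $0.8$.

The auditor's $n$ draws from $\hat D$ use distinct sample indices except with probability at most $0.05$. When they do, they are i.i.d. from $D$. So for $D'=D$, the expected failure probability is at most $0.1$. By Markov's inequality, $D$ is plausible with probability at least $1/2$.

Put $p=2^{-L}/8$. We claim that for each $\hat D$, some distribution $Q$ on models has $Q(G(D'))\ge p$ for every plausible $D'$.

Suppose not. There are finitely many distinct sets $G(D')$, so the minimax theorem applies. It gives a distribution $\pi$ on plausible populations such that $\Pr_{D'\sim\pi}[h\in G(D')]<p$ for every $h$. Draw $D_1,\dots,D_M$ independently from $\pi$, with $M=\lfloor2^L\rfloor+1$. Let strategy $j$ act honestly on records from $D_j$, and let
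$$E_j=G(D_j)\setminus\bigcup_{i\ne j}G(D_i).$$
When the true population is $\hat D$, the expected success probability is at least $0.8-(M-1)p>2/3$. So the protocol carries $M>2^L$ messages, a contradiction.

The learner computes $Q$ from $\hat D$ and draws $\lceil5/p\rceil$ models from it. It does this five times, on independent samples. It misses $G(D)$ with probability at most $2^{-5}+e^{-5}<0.05$.

**Part (b).** Records lie in $\mathbb F^2$, and models are polynomials of degree at most $k$. Each $D\in\mathcal D_0$ is uniform on the graph of one such polynomial, which is its only acceptable model.

Choose this polynomial uniformly. After $k$ samples it remains uniform over at least $|\mathbb F|$ candidates, which gives the bound on learners.

For the protocol, take the least $n$ with $n(n-1)\ge3k$. The provider commits to a polynomial $f$. It is certified if all $n$ audit samples lie on its graph and have distinct first coordinates. This is complete when $|\mathbb F|\ge10n^2$.

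Now let $D$ be arbitrary, and let $\sigma(f)$ be the probability that $f$ passes. If two polynomials $f\ne f'$ pass on the same sample, its first coordinates are $n$ distinct roots of $f-f'$. There are at most $k$ roots. By Maclaurin's inequality, $n$ i.i.d. draws are distinct elements of a fixed $k$-set with probability at most $e^{-n(n-1)/(2k)}$. Hence
$$\sigma(f)+\sigma(f')\le1+e^{-3/2}<4/3 .$$

Strategy $j$ succeeds with probability at most $\max_{f\in E_j}\sigma(f)$. The sets $E_j$ are disjoint, so any two strategies have total success probability below $4/3$. For every $M\ge2$ the average is therefore below $2/3$, and $L=0$. ∎
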